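# PENALTY UPDATES IN AN ℓ₁ INTERIOR-POINT METHOD: EXACTNESS SUFFICES FOR BOUNDED RUNS ON ANALYTIC AND SEMIALGEBRAIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The ℓ₁ penalty interior-point method of Benson, Sen, and Shanno assumes an exact penalty in place of a constraint qualification, but it solves each penalty problem to full accuracy before changing the penalty parameters. We ask whether exactness still keeps these parameters bounded when they are updated together with the barrier parameter. We increase them when the penalty term exceeds a multiple of the primal-dual residual, and we prove three results for real analytic or continuously differentiable semialgebraic data. (1) If the multiple grows factorially with the number of increases, the iterates are bounded, and the penalty is exact in their sense, then the parameters are eventually constant. (2) Near a feasible local minimizer of the penalty function, any constant multiple greater than 1 suffices, and this constant is sharp. (3) With a constant multiple, if the iterates converge to a local minimizer, with or without Lagrange multipliers, then $O(\log(1/\epsilon))$ subproblems give accuracy $\epsilon$ in objective value and feasibility. The main tool is a local form of weak duality for nonconvex problems that is uniform in the multipliers. Examples show that (1) and (2) fail for $C^\infty$ data.

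*Key words and phrases.* interior-point methods, nonlinear programming, exact penalty, weak duality, subanalytic functions.

## 1. INTRODUCTION

Constraint relaxation allows interior-point codes to handle degenerate nonlinear programs (NLPs), including mathematical programs with equilibrium constraints (MPECs), as documented in [3], [4], [8], and [16]. It also introduces penalty parameters, and the code must decide when to increase them. Parameters that are too small produce infeasible points. Parameters that grow without need remove the bound on the Lagrange multipliers, which was one reason for relaxing the constraints.

In [3], Benson, Sen, and Shanno make this decision only after solving the penalty problem to the final tolerance. If its solution is infeasible, they increase the penalty parameters and restart the sequence of barrier problems. Their analysis therefore needs no constraint qualification, only exactness of the penalty. The question of this paper is whether the restarts are essential. Can a single barrier subproblem tell us, under exactness alone, whether the remaining infeasibility is caused by the penalty parameters or by the unfinished solve?

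Methods that update both parameters in one pass are common, but the results we know of need more than exactness to bound the penalty. In [12], Gould, Orban, and Toint show that if their penalty parameter diverges at a feasible limit, then the Mangasarian-Fromovitz Constraint Qualification (MFCQ) fails there. In [8], Coulibaly and Orban refine this certificate of degeneracy for MPECs. In [16], Leyffer, López-Calva, and Nocedal bound the penalty near solutions of MPECs that satisfy linear independence, strict complementarity, and second-order conditions. Curtis [9] designs updates based on progress in the linearized constraints. Laiu and Tits [15] treat convex quadratic programs. The closest work is that of De Marchi and Themelis [10], who compare the violation with a threshold determined by the two parameters. They show that the penalty stabilizes on bounded runs for convex problems having a Karush-Kuhn-Tucker (KKT) point.

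We show that exactness is enough for subanalytic problems, a class that contains all real analytic and all semialgebraic ones. The results require (1) no convexity, (2) no constraint qualification, (3) no second-order or strict complementarity condition, and (4) no proximity to a central path. They concern the outer iteration: we assume that the subproblems can be solved to the requested tolerance, and we do not count Newton steps.

For convex problems, our test is justified by Wolfe's weak duality theorem [19]. We prove that a form of this theorem survives near every feasible point of a subanalytic problem. For one constraint and a zero objective, it reduces to the inequality of Bochnak and Łojasiewicz [5]. As in Hanson's work on invexity [14], the proof replaces the direction $x^*-x$ of the convex argument by another vector. Łojasiewicz-type inequalities were applied to approximate complementarity in [2]. Tame geometry was used in [6] to show that MFCQ fails for only finitely many uniform relaxations of the constraints, and our Lemma 5 is in a similar spirit.

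In the next section, we state the algorithm. In Section 3, we prove the duality inequality, and in Section 4, we use it to establish global convergence results. Section 5 studies the method near a local minimizer that need not be a KKT point. In Section 6, we give examples showing where the results stop.

## 2. A PENALTY INTERIOR-POINT METHOD WITHOUT RESTARTS

Following [3], we split each equality constraint into two inequalities and write the NLP as

$$\min_x\ f(x)\quad\text{s.t.}\quad r(x)\ge 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $r:\mathbb R^n\to\mathbb R^m$. For penalty parameters $d>0$, the penalty problem is

$$\min_{x,\xi}\ f(x)+d^T\xi\quad\text{s.t.}\quad r(x)+\xi\ge0,\quad \xi\ge 0, \tag{2}$$

and its barrier function is

$$f(x)+d^T\xi-\mu\sum_{i=1}^m\log(r_i(x)+\xi_i)-\mu\sum_{i=1}^m\log\xi_i. \tag{3}$$

Let $A(x)$ be the Jacobian of $r$, let $e$ be the vector of ones, and let $y^-=\max\{0,-y\}$ componentwise. Norms are Euclidean unless marked. The Lagrangian and the constraint violation are

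$$L(x,u)=f(x)-u^Tr(x),\qquad v(x)=\|r(x)^-\|_1 .$$

**2.1. The algorithm.** We call $z=(x,\xi,u,\psi)$ *admissible* if $r(x)+\xi$, $\xi$, $u$, and $\psi$ are all nonnegative. Its complementarity gap, dual infeasibility, and residual are

$$\mathrm{gap}=u^T(r(x)+\xi)+\psi^T\xi,\qquad \delta=\left\|\begin{bmatrix}\nabla_xL(x,u)\\ d-u-\psi\end{bmatrix}\right\|,\qquad R=\mathrm{gap}+\delta .$$

The first-order points of (2) are the admissible points with $R=0$. A stationary point of (3), with $u_i=\mu/(r_i(x)+\xi_i)$ and $\psi_i=\mu/\xi_i$, has $R=2m\mu$. The inner algorithm of [3], stopped at a tolerance proportional to $\mu$, returns a point with $R=O(\mu)$.

> Choose $d^0>0$, $\nu>1$, $\beta\in(0,1)$, $\bar R>0$, and thresholds $1<\vartheta_0\le\vartheta_1\le\cdots$. Let $j=0$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. Find an admissible $z^k$ whose residual for the parameters $d^k$ satisfies $R_k\le\beta^k\bar R$.
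> 2. **if** $(d^k)^T\xi^k>\vartheta_jR_k$ **then** set $d^{k+1}=\nu d^k$ and $j\leftarrow j+1$, **else** set $d^{k+1}=d^k$.
>
> **end**

**Algorithm 1:** Simultaneous updates of the penalty parameters and the tolerance.

We refer to the inequality in Step 2 as *the test*, and we let $\mathcal K$ be the set of iterations at which it holds. All penalty vectors lie on one ray. We write $d=tw$, where $\min_iw_i=1$, $\Gamma=\max_iw_i$, and $t\ge t_0=\min_i d^0_i$.

Every admissible point satisfies

$$d^T\xi-\mathrm{gap}=-u^Tr(x)+(d-u-\psi)^T\xi,\qquad v(x)\le e^T\xi\le d^T\xi/t,\qquad u\le d+\delta e. \tag{4}$$

If $R\le t/2$, these relations give $te^T\xi\le R+(\Gamma+\frac12)tv(x)+\frac t2e^T\xi$, and so

$$e^T\xi\le 2R/t+(2\Gamma+1)v(x). \tag{5}$$

**2.2. Definitions and other Preliminaries.** We use two notions of exactness. The first is the condition in Definition 7 of [3].

**Definition 1.** *The penalty is first-order exact if there exists $\hat d$ such that, for $d>\hat d$, every first-order point of (2) has $\xi=0$.*

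**Definition 2.** *The penalty is locally exact at a feasible point $x^*$, with constant $\tau\ge0$, if $x^*$ is a local minimizer of $f+\tau v$.*

Local exactness is equivalent to calmness of the problem at $x^*$ [7]. It follows from the standard second-order sufficient condition without any constraint qualification [13]. We will also obtain results under the following condition, which is weaker than MFCQ.

**Definition 3.** *The error bound holds at a feasible point $x^*$, with constant $c$, if the distance from $x$ to the feasible set is at most $c\,v(x)$ for all $x$ near $x^*$.*

**Assumption 1.** *$f$ and $r$ are continuously differentiable.*

**Assumption 2.** *The restrictions of $f$ and $r$ to every closed ball are globally subanalytic.*

Assumption 1 is in force throughout. Assumption 2 holds for real analytic and for semialgebraic functions, and we omit the word "globally" from now on. We need four facts. The first three can be found in [11], and the last is Pawłucki's Puiseux theorem with parameters [17].

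- **(F1)** Sets and functions defined from subanalytic ones by first-order formulas are subanalytic. A subanalytic family of nonempty sets has a subanalytic selection. A subanalytic subset of $\mathbb R$ is a finite union of points and intervals.
- **(F2)** A subanalytic function $g$ on $(0,a)$ has a limit in $[-\infty,\infty]$ as $s\downarrow0$. For small $s$ it is continuously differentiable, and $g$ and $g'$ have constant sign.
- **(F3)** Such a function either vanishes for small $s$, or satisfies $g(s)\sim cs^p$ and $sg'(s)/g(s)\to p$ for some $c\ne0$ and some rational $p$. Also, if $\chi,\phi\ge0$ are continuous and subanalytic on a closed ball and $\chi$ vanishes wherever $\phi$ does, then $\chi\le C\phi^\alpha$ for some $C$ and some $\alpha\in(0,1)$.
- **(F4)** If $I$ is an open interval and $g:I\times(0,1)\to\mathbb R^N$ is bounded and subanalytic, then there are an open subinterval $I'$, an integer $q\ge1$, and $a>0$ such that $g(t,s^q)$ extends from small $s>0$ to an analytic function on $I'\times(-a,a)$.

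## 3. WEAK DUALITY NEAR A FEASIBLE POINT

If (1) is convex and $x^*$ is feasible, the step $h=x^*-x$ satisfies the constraints linearized at $x$, and $\nabla f(x)^Th\le f(x^*)-f(x)$. We show that a step with nearly these properties exists without convexity. We begin with functions of one variable.

**Lemma 1.** *Let $\phi$ and $g$ be subanalytic on $(0,a)$, with $\phi>0$, $\phi(s)\to0$ as $s\downarrow 0$, and $g/\phi$ bounded below. Then $\phi'>0$ for small $s$, and*

$$\frac{\phi}{\phi'}\,g'\le g+o(\phi)\qquad\text{as } s\downarrow0 .$$

*Proof.* The sign of $\phi'$ follows from (F2). Let $q=g/\phi$. Then

$$\frac1\phi\left(\frac{\phi}{\phi'}g'-g\right)=\frac{q'}{(\log\phi)'},$$

and the right-hand side has a limit by (F2). If this limit were positive, we would have $q'\ge c(\log\phi)'$ on some interval $(0,b]$, with $c>0$. Integrating gives

$$q(s)\le q(b)+c\log\phi(s)-c\log\phi(b)\to-\infty,$$

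which contradicts the lower bound on $q$. □

**Lemma 2.** *Let Assumption 2 hold, let $x^*$ be feasible, and let $\epsilon>0$. For every $x$ sufficiently close to $x^*$, there exists $h$ such that*

$$\begin{aligned}\|h\|&\le(1+\epsilon)\|x-x^*\|,\\ \|(r(x)+A(x)h)^-\|_1&\le\epsilon v(x),\\ \nabla f(x)^Th&\le\max\{0,f(x^*)-f(x)\}+\epsilon v(x).\end{aligned}\tag{6}$$

*Proof.* Suppose not. By (F1), there is a subanalytic curve $x(s)$, $s\in(0,1)$, with $\|x(s)-x^*\|<s$, along which (6) has no solution. At a feasible point $h=0$ is a solution, so $\phi(s)=v(x(s))$ is positive. It also tends to 0. For small $s$, define

$$h(s)=-\frac{\phi(s)}{\phi'(s)}\,x'(s).$$

First apply Lemma 1 to $g=|x_l(s)-x_l^*|$, $l=1,\dots,n$. This function is nonnegative and tends to 0, so (F2) gives $g'=|x_l'|$ for small $s$. Therefore $|h_l|\le|x_l-x^*_l|+o(\phi)$. Since $v$ is locally Lipschitz, $\phi=O(\|x-x^*\|)$, and we obtain $\|h\|\le(1+o(1))\|x-x^*\|$.

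Next take $g=r_i(x(s))$, for which $g/\phi\ge-1$. Lemma 1 gives

$$r_i(x)+\nabla r_i(x)^Th=g-\frac\phi{\phi'}g'\ge-o(\phi).$$

Finally take $g=f(x^*)-f(x(s))$, so that $\nabla f(x)^Th=(\phi/\phi')g'$. If $g\ge0$ for small $s$, Lemma 1 bounds this quantity by $g+o(\phi)$. Otherwise $g<0$ for small $s$ and $g\to0$, so $g'<0$ and $\nabla f(x)^Th<0$.

Thus $h(s)$ satisfies (6) for small $s$, a contradiction. □

**Theorem 1.** *Let Assumption 2 hold, let $x^*$ be feasible, and let $\epsilon>0$. There is a neighborhood of $x^*$ such that, for every $x$ in it and every $u\ge0$,*

$$L(x,u)\le\max\{f(x),f(x^*)\}+(1+\epsilon)\|\nabla_xL(x,u)\|\,\|x-x^*\|+\epsilon(1+\|u\|_\infty)v(x). \tag{7}$$

*Proof.* With $h$ from Lemma 2,

$$\begin{aligned}L(x,u)+\nabla_xL(x,u)^Th&=f(x)+\nabla f(x)^Th-u^T(r(x)+A(x)h)\\&\le\max\{f(x),f(x^*)\}+\epsilon(1+\|u\|_\infty)v(x).\end{aligned}$$

The bound on $\|h\|$ completes the proof. □

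The neighborhood does not depend on $u$, and no Łojasiewicz exponent appears in (7). The maximum cannot be replaced by $f(x^*)$. For $f(x)=x$, $r(x)=x^3$, and $x^*=0$, any $x>0$ with $u=1/(3x^2)$ gives $\nabla_xL=0$ and $v=0$, while $L=2x/3>f(x^*)$.

The error bound yields a similar inequality without Assumption 2.

**Lemma 3.** *Let the error bound hold at $x^*$ with constant $c$, and let $\tau=c\|\nabla f(x^*)\|$. Then the conclusion of Theorem 1 holds with $f(x)+\tau v(x)$ in place of the maximum.*

*Proof.* Let $\bar x$ be a feasible point nearest to $x$, and let $h=\bar x-x$. Then $\|h\|\le\min\{\|x-x^*\|,cv(x)\}$. As $x\to x^*$, Assumption 1 gives $r(x)+A(x)h=r(\bar x)+o(v(x))$ and $\nabla f(x)^Th\le\tau v(x)+o(v(x))$. The proof of Theorem 1 now applies. □

Theorem 1 is not tied to interior-point methods. For example, it bounds the multiplier estimates of quadratic penalty and safeguarded augmented Lagrangian methods. In [1], such boundedness is proved under quasinormality. We require a tighter subproblem tolerance but no constraint qualification.

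**Corollary 1.** *Let Assumption 2 hold, let the penalty be locally exact at $x^*$, and let $x^k\to x^*$. Let $u^k=\max\{0,\bar u^k-c_kr(x^k)\}$, where $c_k>0$ and $0\le\bar u^k\le Me$. If $\{c_k\nabla_xL(x^k,u^k)\}$ is bounded, then so is $\{u^k\}$.*

*Proof.* Let $y_k=c_kv(x^k)$, so that $\|u^k\|_\infty\le M+y_k$. A satisfied constraint has $u_i^kr_i\le M^2/(4c_k)$, and a violated one has $u_i^kr_i\le-c_kr_i^2$. Local exactness gives $f(x^*)-f(x^k)\le\tau v(x^k)$ for large $k$. Subtracting $f(x^k)$ from (7) with $\epsilon=1/(2m)$ and multiplying by $c_k$, we obtain

$$\frac{y_k^2}{m}-\frac{mM^2}4\le\tau y_k+o(1)+\frac{(1+M+y_k)y_k}{2m}.$$

Hence $\{y_k\}$ is bounded. □

## 4. GLOBAL CONVERGENCE RESULTS

We first express Theorem 1 in terms of the quantities that Algorithm 1 monitors. Theorem 2 then treats arbitrary thresholds, and Theorem 3 treats growing thresholds under first-order exactness.

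**Lemma 4.** *Let Assumption 2 hold, let $x^*$ be feasible, and let $\epsilon\in(0,1)$. There exists $\omega>0$ such that, for every $t\ge t_0$ and every admissible point with $\|x-x^*\|\le\omega$ and $R\le\omega t$,*

$$(1-\epsilon)\,d^T\xi\le R+\max\{0,f(x^*)-f(x)\}. \tag{8}$$

*If the penalty is also locally exact at $x^*$ with constant $\tau$, then $\omega$ can be chosen so that*

$$(1-\epsilon-\tau/t)\,d^T\xi\le R. \tag{9}$$

*Inequality (9) also holds, without Assumption 2, under the hypotheses of Lemma 3.*

*Proof.* Take $\omega\le1/2$, so that $1+\|u\|_\infty\le(1/t_0+\Gamma+1)t$. Apply Theorem 1 with $\epsilon/(1/t_0+\Gamma+1)$ in place of $\epsilon$. Since $-u^Tr(x)=L(x,u)-f(x)$, the relations (4) give

$$d^T\xi-\mathrm{gap}\le\max\{0,f(x^*)-f(x)\}+\epsilon\,d^T\xi+\delta\,(2\|x-x^*\|+e^T\xi).$$

By (5), the coefficient of $\delta$ is at most 1 when $\omega$ is small. This proves (8). Under local exactness, the maximum is at most $\tau v(x)\le(\tau/t)d^T\xi$ near $x^*$, which proves (9). For the last claim, use Lemma 3 in place of Theorem 1. □

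Suppose that the test holds at a point covered by (8), and that $c=1-1/\vartheta_0-\epsilon$ is positive. Then $R<d^T\xi/\vartheta_0$, so

$$c\,t\,v(x)\le c\,d^T\xi<f(x^*)-f(x). \tag{10}$$

In words, a point that triggers an increase has a lower value than $x^*$ for the penalty function with parameter $ct$.

**Theorem 2.** *Every run of Algorithm 1 has one of the following outcomes.*

1. *$\mathcal K$ is finite. Then $\{u^k\}$ is bounded, and every limit point of $\{(x^k,u^k)\}$ is a KKT point of (1).*
2. *$\mathcal K$ is infinite. Then every limit point $x^*$ of $\{x^k\}_{k\in\mathcal K}$ is part of a first-order point of the infeasibility problem, which is (2) with $f\equiv0$ and $d=w$. If $x^*$ is feasible, the error bound fails at $x^*$. If $x^*$ is feasible and Assumption 2 holds, the penalty is not locally exact at $x^*$.*

*Proof.* Case 1: For large $k$, both $d^k$ and $j$ are constant, and $(d^k)^T\xi^k\le\vartheta_jR_k\to0$. By (4), $\{u^k\}$ is bounded. Since $\xi^k\to0$ and $R_k\to0$, any limit point satisfies $r(x)\ge0$, $u\ge 0$, $u^Tr(x)=0$, and $\nabla_xL(x,u)=0$.

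Case 2: We have $t_k\to\infty$. Consider a subsequence of $\mathcal K$ along which $x^k\to x^*$. By (4) and (5), the points $(x^k,\xi^k,u^k/t_k,\psi^k/t_k)$ are bounded along it. Their residuals for the infeasibility problem are at most $(R_k+\|\nabla f(x^k)\|)/t_k\to0$, which proves the first claim.

Now let $x^*$ be feasible. Suppose that the error bound holds at $x^*$, or that Assumption 2 and local exactness hold. Then (9), with $\epsilon<1-1/\vartheta_0$, gives $(d^k)^T\xi^k\le\vartheta_0R_k$ for all large $k$ in the subsequence. This contradicts $k\in\mathcal K$. □

Inequality (9) also limits the size of the parameters. For any $\bar t>\tau\vartheta_0/(\vartheta_0-1)$, the test fails at all points sufficiently close to $x^*$ that have $t\ge\bar t$ and $R/t$ sufficiently small. This statement is pointwise, so it remains valid if the test is applied at every Newton iterate, under any rule for choosing $\mu$.

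Some methods increase the penalty when a multiplier comes close to its upper bound, as in [4] and [12]. Theorem 2 covers a test of this kind as well.

**Corollary 2.** *Let each $z^k$ be a stationary point of (3) with $\mu_k=\beta^k\mu_0$. Replace the test by $\max_iu_i^k/d_i^k>\kappa$, where $m/(m+1)<\kappa<1$. Then Theorem 2 remains valid.*

*Proof.* At such a point, $R=2m\mu$ and $d_i\xi_i=\mu/(1-u_i/d_i)\ge\mu$. If the new test holds, then $d^T\xi>\vartheta R$ with

$$\vartheta=\frac{(1-\kappa)^{-1}+m-1}{2m}>1.$$

If it fails, then $d^T\xi\le m\mu/(1-\kappa)$. These two properties are all that the proof of Theorem 2 needs. □

A limit point need not be a local minimizer, so Theorem 2 does not yet give a result under Definition 1 alone. For that, we need a bound on $\xi$ that is linear in the residual at arbitrary points. A Łojasiewicz inequality would give only a fractional power of $R$. We obtain the first power by letting $t$ vary.

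**Lemma 5.** *Let Assumption 2 hold, and let $X$ be a closed ball. Suppose that for all large $t$, problem (2) with $d=tw$ has no first-order point with $x\in X$ and $\xi\ne0$. Then there exists $N$ such that, for all large $t$,*

$$d^T\xi\le t^NR$$

*at every admissible point with $x\in X$ and $R\le1$.*

*Proof.* Let $Z_t$ be the set of these points. For $t\ge2$ it is compact, by (4) and (5). Let $C(t)\in[0,\infty]$ be the infimum of the constants $C\ge0$ such that $w^T\xi\le CR$ on $Z_t$. By (F1), $C(t)$ is either finite for all large $t$ or infinite for all large $t$. In the first case, (F3) applied to $C(1/s)$ proves the lemma. We show that the second case cannot occur.

Suppose that $C(t)=\infty$ on a bounded open interval $I$ of large values of $t$. For each $t\in I$, there are points of $Z_t$ with $\xi\neq0$ and $R/w^T\xi\to0$. By compactness, $R\to0$ along this sequence. Its limit points are therefore first-order points, and so $\xi\to0$. By (F1), we can select a bounded subanalytic family $z(t,\eta)\in Z_t$ on $I\times(0,1)$ such that

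$$0<w^T\xi<\eta,\qquad R<\eta\,w^T\xi .$$

Apply (F4) to $(z,f(x),r(x))$. After shrinking $I$ and substituting $\eta=s^q$, all of these are analytic functions of $(t,s)\in I\times(-a,a)$. An analytic function that is not identically zero has the form $s^pG(t,s)$, and after shrinking $I$ again, $G(t,0)$ does not vanish. We arrange this for $w^T\xi$ and for the nonzero components of $\xi$ and $r(x)+\xi$. In particular,

$$w^T\xi=s^pG(t,s),\qquad p\ge1,\qquad G(t,0)>0,\qquad R=O(s^{p+1}).$$

Here and below, estimates are for fixed $t\in I$ as $s\downarrow0$.

Let $D$ denote either $\partial/\partial t$ or $s\,\partial/\partial s$. The factorizations give $|D\xi_i|=O(\xi_i)$ and $|D(r_i(x)+\xi_i)|=O(r_i(x)+\xi_i)$, while $Dx$ and $D\xi$ are bounded. By the chain rule,

$$\begin{aligned}D(f(x))+d^TD\xi&=\nabla_xL(x,u)^TDx+(d-u-\psi)^TD\xi+u^TD(r(x)+\xi)+\psi^TD\xi\\&=O(R)=O(s^{p+1}).\end{aligned}$$

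For the analytic function $P(t,s)=f(x)+t\,w^T\xi$, the two choices of $D$ yield

$$s\frac{\partial P}{\partial s}=O(s^{p+1}),\qquad\frac{\partial P}{\partial t}=G(t,0)s^p+O(s^{p+1}).$$

Let $P_p(t)$ be the coefficient of $s^p$ in $P$. Since $p\ge1$, the first relation says that $P_p$ vanishes on $I$. The second says that $P_p'(t)=G(t,0)>0$, a contradiction. □

**Theorem 3.** *Let Assumption 2 hold, and let $\vartheta_j^{1/j}\to\infty$, for example $\vartheta_j=(j+2)!$. If $\{x^k\}$ is bounded and $\mathcal K$ is infinite, then for every sufficiently large $t$, problem (2) with $d=tw$ has a first-order point with $\xi\ne0$.*

*Consequently, if $\{x^k\}$ is bounded and the penalty is first-order exact, then $d^k$ is eventually constant, $\{u^k\}$ is bounded, and every limit point of $\{(x^k,u^k)\}$ is a KKT point of (1).*

*Proof.* Let $X$ be a closed ball containing the iterates. By (F1), first-order points with $x\in X$ and $\xi\neq0$ exist either for all large $t$ or for no large $t$. Suppose the latter. At an iteration $k\in\mathcal K$ preceded by $j$ increases, we have $t_k=t_0\nu^j$. For large $j$, Lemma 5 gives

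$$\vartheta_jR_k<(d^k)^T\xi^k\le(t_0\nu^j)^NR_k.$$

Hence $\vartheta_j<(t_0\nu^j)^N$ for all large $j$, which contradicts the growth of the thresholds. The second statement now follows from Theorem 2. □

## 5. BEHAVIOR NEAR A LOCAL MINIMIZER

Section 5 of [3] shows that a strict local minimizer is approached by local solutions of (2), even if it is not a KKT point. We now show that when the barrier problems are minimized near such a point, the test determines whether a finite penalty exists.

**Theorem 4.** *Let Assumption 2 hold. Let $x^*$ be the unique minimizer of (1) over a closed ball $B$ centered at $x^*$. Let $(x^k,\xi^k)$ minimize (3) subject to $x\in B$, with $d=d^k$ and $\mu=\mu_k=\beta^k\mu_0$. Take the multipliers as in Section 2.1, and update $d^k$ by Step 2. If $t_0$ is sufficiently large, then $x^k\to x^*$, and $\{d^k\}$ is bounded if and only if the penalty is locally exact at $x^*$.*

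*Proof.* The minimizers exist because $B$ is compact and (3) is coercive in $\xi$. For $y\in B$, evaluate (3) at $x=y$ and $\xi_i=r_i(y)^-+\mu_k/d_i^k$. Since $d^0\le d^k\le\nu^kd^0$, we have $\mu_k\log(d_i^k/\mu_k)\to0$, so this value is at most $f(y)+(d^k)^Tr(y)^-+o(1)$. Bounding the minimum from below by means of $\log a\le a$, we find that

$$f(x^k)+\tfrac12t_kv(x^k)\le f(y)+(d^k)^Tr(y)^-+o(1). \tag{11}$$

By compactness, $f+\frac12t_0v>f(x^*)$ on the boundary of $B$ when $t_0$ is large. Then (11) with $y=x^*$ shows that $x^k$ is interior to $B$ for large $k$. Therefore $R_k=2m\mu_k$ for large $k$, and the sequence is a run of Algorithm 1 for a suitable $\bar R$.

We have $v(x^k)\to0$. This follows from (11) if $t_k\to\infty$, and from the failure of the test otherwise. By (11), every limit point is feasible with value at most $f(x^*)$, so $x^k\to x^*$.

If $d^k=d$ for large $k$, then (11) gives $f(x^*)\le f(y)+\|d\|_\infty v(y)$ for all $y\in B$, which is local exactness. If $\{d^k\}$ is unbounded, Theorem 2 shows that local exactness fails. □

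When the penalty is not exact, a small value of $\|\xi\|$ can hide a much larger error in the objective. We show that the computable quantity

$$E_k=(d^k)^T\xi^k+R_k$$

controls this error in all cases.

**Lemma 6.** *Let Assumption 2 hold, and let $x^*$ be feasible. There exists $C$ such that, for all $x$ near $x^*$ and all $u\ge0$,*

$$|f(x)-f(x^*)|\le C\Big(\sum_{i=1}^mu_i|r_i(x)|+\|\nabla_xL(x,u)\|\,\|x-x^*\|\Big).$$

*Proof.* Let $S$ denote the expression in parentheses. If the claim fails, (F1) gives subanalytic curves $x(s)$ and $u(s)\ge0$ with $\|x(s)-x^*\|<s$ and $S<s|g(s)|$, where $g(s)=f(x(s))-f(x^*)$. Since $g$ is nonzero and tends to 0, (F3) gives $|g|=O(s|g'|)$. It also gives $s|(r_i\circ x)'|=O(|r_i(x)|)$ and $s\|x'\|=O(\|x-x^*\|)$. From

$$g'=\sum_{i=1}^m u_i\,(r_i\circ x)'+\nabla_xL(x,u)^Tx',$$

we conclude that $|g|=O(S)=O(s|g|)$, a contradiction. □

**Theorem 5.** *Let Assumption 2 hold, let the thresholds be constant, and suppose that a run of Algorithm 1 has $x^k\to x^*$, where $x^*$ is a local minimizer of (1). Then there exist $C$ and $\lambda\in(0,1)$ such that, for all large $k$,*

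$$|f(x^k)-f(x^*)|+v(x^k)\le CE_k,\qquad\min_{k/2\le l\le k}E_l\le C\lambda^k .$$

*In particular, accuracy $\epsilon$ in objective value and feasibility is attained within $O(\log(1/\epsilon))$ subproblems, whether or not $x^*$ is a KKT point.*

*Proof.* Since $|r_i|\le(r_i+\xi_i)+\xi_i$, the relations (4) give

$$\sum_iu_i|r_i(x)|\le\mathrm{gap}+d^T\xi+\delta\,e^T\xi .$$

By (5), $e^T\xi^k\to0$. The first inequality now follows from Lemma 6 and $v(x^k)\le E_k/t_0$.

If $k\notin\mathcal K$, then $E_k\le(1+\vartheta_0)\beta^k\bar R$. To treat $k\in\mathcal K$, note that (F3) gives $\max\{0,f(x^*)-f(x)\}\le C_1v(x)^\alpha$ near $x^*$, which is the fractional exact penalty of [18]. For large $k\in\mathcal K$, (10) then yields

$$c\,(d^k)^T\xi^k\le C_1\big((d^k)^T\xi^k/t_k\big)^\alpha .$$

Hence $E_k\le2(d^k)^T\xi^k\le C_2t_k^{-\gamma}$, where $\gamma=\alpha/(1-\alpha)$.

If some $l\in[k/2,k]$ lies outside $\mathcal K$, then $E_l=O(\beta^{k/2})$. Otherwise $t_k\ge t_0\nu^{\lfloor k/2\rfloor}$, and $E_k=O(\nu^{-\gamma k/2})$. □

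## 6. EXAMPLES

**6.1. A nonKKT optimum.** Problem 13 of the Hock and Schittkowski suite has optimal value 1. For $d=te$, the solution of its penalty problem given in [3] has $x=(1+a,0)$ and $\xi=(a^3,0,0)$, where $3ta^2=2(1-a)$. Thus $d^T\xi=2a(1-a)/3$, and the error in the objective is $2a-a^2$. The ratio of the error to $d^T\xi$ tends to 3.

At $t=10^4$, where the run reported in [3] stops, we have $\|\xi\|\approx5.4\times10^{-7}$ and $d^T\xi\approx5.4\times10^{-3}$, while the error is about $1.6\times10^{-2}$. The penalty term has the correct order of magnitude, and $\|\xi\|$ does not.

**6.2. The constants are sharp.** Consider minimizing $x$ subject to $x\ge0$ and $-x\ge0$, with $d=te$ and $t>1$. The minimizer of (3) has $u=\frac12(t+1,t-1)$ and $x=-4\mu/(t^2-1)$. By (4), $d^T\xi-R=-x>0$. With a constant threshold $\vartheta\le1$, the penalty would be increased at every iteration on this linear program.

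With the single constraint $x\ge0$, we have $\tau=1$. The point with $x=-\xi<0$, $u=1$, and $\psi=t-1$ has $R=(t-1)\xi$. It satisfies the test exactly when $t<\vartheta/(\vartheta-1)$, which matches the bound stated after Theorem 2.

For Corollary 2, let $m\ge2$, $f\equiv0$, and $d=te$. Take $r_i=x_i$ for $i<m$ and $r_m=-a\sum_{i<m}x_i$, with $0<a<1$. At the minimizer of (3), $u_i=au_m$ for $i<m$, so $u^Tr=0$. By (4), $\sum_i(1-u_i/t)^{-1}=2m$. Hence $u_m/t$ does not depend on $t$ or $\mu$, and it tends to $m/(m+1)$ as $a\downarrow0$. No $\kappa<m/(m+1)$ is safe.

**6.3. Smoothness is not enough.** For $b\in\{0,1\}$, let $f\equiv0$ and

$$r(x)=-\int_0^xy\exp(-y^{-2})\left(\sin^2(1/y)+b\exp(-y^{-2})\right)dy .$$

This function is $C^\infty$. The only feasible point is 0, and the penalty is locally exact there. Let $x_l=1/(l\pi)$, and take $\xi=|r(x_l)|$, $u=t$, and $\psi=0$. Then $R=t|r'(x_l)|\le tb\exp(-2l^2\pi^2)$. Integrating over $[x_{l+1},x_l]$ gives $\xi\ge x_{l+1}^3\exp(-(l+1)^2\pi^2)$.

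If $b=1$, then $r'$ vanishes only at 0, so the penalty is also first-order exact. Nevertheless, for each fixed $t$ we have $R\to0$ and $d^T\xi/R\to\infty$ as $l\to\infty$. For any thresholds, there is therefore a run with $x^k\to0$ that increases the penalty at every iteration.

If $b=0$, each $x_l$ gives an infeasible first-order point for every $t$. Consider any updating rule that guarantees feasible limit points whenever it makes finitely many increases. A run that remains at $x_l$ must eventually cause an increase, and it can then move to $x_{l+1}$. Thus no such rule can keep the penalty bounded on all runs under local exactness and smoothness alone.

**6.4. A constant threshold is not enough in Theorem 3.** Given a constant threshold $\vartheta$, choose an integer $N>\max\{\vartheta,1\}$ and consider

$$\min\ -x_2\quad\text{s.t.}\quad-x_1^2x_2^2\ge0,\quad x_1^{2N}\ge0,\quad1-x_2\ge0 .$$

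Let $d>e$, and consider a first-order point of (2). If the first constraint is violated, then $u_1=d_1$ and $u_2=0$, so $\partial L/\partial x_1\ne0$. If the third is violated, then $u_3=d_3>1$, so $\partial L/\partial x_2>0$. Neither is possible, and the penalty is first-order exact.

Now let $d=te$ with $t\ge1$, and let $a=(2t)^{-1/(N+2)}$. The point

$$x=(a,a^N),\qquad\xi=(a^{2N+2},0,0),\qquad u=(t,ta^2/N,0),\qquad\psi=d-u$$

is admissible, with $\delta=0$ and $d^T\xi=NR=a^N/2=O(t^{-1/2})$. If $\beta\ge\nu^{-1/2}$ and $\bar R$ is large enough, these points form a run that increases the penalty at every iteration. Its limit is the origin, which is not a local minimizer.

**6.5. Separate updates can fail.** Suppose that we multiply only those $d_i$ for which $u_i>\kappa d_i$, where $\kappa\in(1/2,1)$ is arbitrary. Let $\nu\beta=1$, as in the default settings of [3], and let $d^0=e$ and $\mu_k=\beta^k$. Consider the convex problem

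$$\min\ x\quad\text{s.t.}\quad ax\ge0,\quad-bx^2\ge0,$$

whose penalty is exact in both senses for all $a,b>0$. Let $y=1/(1-\kappa)-1/\kappa>0$, and define $p$ and $b$ by

$$\frac p{1-p}=1+\frac{(1-a\kappa)y}{2a},\qquad b=\frac{a(1-a\kappa)}{2py},$$

where $a\in(0,1)$ is small enough that $p>\kappa$.

The stationarity conditions for (3) are $1=au_1-2bu_2x$ and $r_i=\mu/u_i-\mu/(d_i-u_i)$. For $d=(1,1/\mu)$, substitution shows that they hold at $x=-\mu y/a$ and $u=(\kappa,p/\mu)$. Only $d_2$ is increased, and the next iteration again has $d=(1,1/\mu)$. Thus $d_2^k\to\infty$, although a finite increase of $d_1$ would have sufficed. Corollary 2 therefore depends on increasing the parameters together.

## 7. CONCLUSION

For real analytic and semialgebraic problems, the restarts in the method of [3] can be removed without introducing a constraint qualification. The analysis supports the following observations:

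- The natural quantity to compare with the residual is the penalty term $d^T\xi$. Near a point of local exactness, it cannot exceed $\vartheta R$ for any fixed $\vartheta>1$ once the penalty is large and $R/t$ is small.
- Thresholds that grow faster than exponentially in the number of increases extend the guarantee to all bounded runs under first-order exactness. Constant thresholds do not.
- Near a local minimizer, $d^T\xi+R$ bounds the error in the objective up to a constant, even when no Lagrange multipliers exist. It is a more informative stopping criterion than $\|\xi\|$.
- The boundedness results under exactness fail for general smooth data, and the multiplier test can fail when the penalty parameters are updated separately.

We have not tested Algorithm 1 numerically. Its effect on Newton iteration counts remains to be measured, particularly in combination with adaptive barrier updates.
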